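\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\title{A Short Analysis of Simulated Annealing\\ on Graphs with Noisy Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Nguyen, Shameli, Abbasi-Yadkori, Rao and Kveton on noisy simulated annealing for convex and nearly convex functions on a graph. We replace their expansion over paths by a one-step estimate for an explicit potential. The theorem is false as printed, and we give counterexamples at the three places where we correct it. When the energy of a path is measured edge by edge, our argument gives their bound for nearly convex functions with the same constants, temperature and sample size, and the path length $r$ in front of the number of rounds is replaced by $2$.
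\end{abstract}

\section{Introduction}

Many search problems ask for a good element of a very large finite set whose elements can only be evaluated with noise. If similar elements are joined by the edges of a graph, simulated annealing is a natural method: it compares the current node with a random neighbor and usually keeps the better one. General guarantees for this method depend on global features of the graph, such as its size or diameter.

\citet{N19} introduced notions of convexity and near convexity for functions on graphs. Their main result, Theorem~2 of their paper, bounds the expected error of simulated annealing for such functions independently of the size of the graph. Their proof follows the algorithm over a block of rounds whose length depends on the current node. It sorts the trajectories of a block into three classes, estimates probabilities of whole noisy paths, and then chains the blocks together.

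We show that one round is enough. Up to a small additive loss, a round of simulated annealing is as good as a round of greedy search with exact values. Greedy search can stall, so we discount the error of a node according to its distance from a node where greedy search makes progress. The discounted error contracts in every round, up to the same additive loss.

\subsection{Related Work}

\citet{H88} characterizes the cooling schedules under which simulated annealing converges. Noisy observations are treated by \citet{GM89}, \citet{GP96}, \citet{BG17} and \citet{S20}. At a fixed temperature and with exact values, \citet{PJL18} and \citet{CSZ24} bound the time needed to hit the optimum. We know of no proof of the theorem of \citet{N19} other than the original argument.

Our method is the classical Foster--Lyapunov drift argument \citep{MT93}. In the analysis of search heuristics it appears as multiplicative drift \citep{DJW12}, which \citet{LS15} use to bound the error after a fixed number of rounds. Designing a potential that rewards intermediate progress is also standard; see the survey of \citet{K24}. From \citet{N19} we take Lemma~\ref{lem:convex}, the use of $ue^{-\gamma u}\le 1/(e\gamma)$ for uphill moves, and the form of the recursion for convex functions. What we add is the comparison with greedy search in Lemma~\ref{lem:round}, the potential~\eqref{eq:potential}, and the counterexamples. No proof below relies on a cited result.

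\subsection{Contributions}

We give a short proof of a corrected form of the theorem. The printed form cannot be proved: Section~\ref{sec:counter} refutes it in three ways, even without noise. We make one change for each.
\begin{enumerate}
\item For convex functions, the printed number of rounds is too small. We keep the temperature and the accuracy and enlarge the argument of the logarithm. We also supply a sample size, since the printed one is zero in this case.
\item For nearly convex functions, the printed definition bounds by $c$ the height of a path above its first node. We bound by $c$ the rise along each edge. This matches the original proof, which charges a factor $e^{-c\gamma}$ per edge and allows a total rise of $cr$ over $r$ edges.
\item We replace the factor $r$ in the number of rounds by $2$. This is an improvement for $r\ge3$ and no change for $r=2$. For $r=1$ the printed factor is too small.
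\end{enumerate}

\subsection{Notations}

The graph has a finite node set $\V$, and each node $x$ has a set $\N_x$ of $d$ neighbors. We take $d\ge2$, which excludes only disjoint unions of edges. The objective is $f:\V\to[0,1]$, with a global minimizer $x^*$. We write
\[
h(x)=f(x)-f(x^*)\in[0,1],\qquad F=\max_{x\in\V}h(x).
\]
A query at $x$ returns $f(x)+\eta$, where $\eta$ is drawn afresh, has mean zero, and satisfies $\E e^{\lambda\eta}\le e^{\lambda^2R^2/2}$ for all real $\lambda$. Expanding at $\lambda=0$ gives $\E\eta^2\le R^2$.

\subsection{Convexity}

For $0<\alpha\le1$, let $\cC$ consist of the global minimizers and of the nodes $x$ that have a neighbor $z$ with $h(z)\le(1-\alpha)h(x)$. The original definition does not add the minimizers, and adding them only weakens the hypotheses below.

\begin{definition}[Convex Functions]
Let $m>0$. We call $f$ \emph{$m$-strongly convex} if every $x\ne x^*$ has a path to $x^*$ along which the successive decreases $\Delta_0,\Delta_1,\dots$ of $f$ are positive and satisfy $\Delta_{i}\ge(1+m)\Delta_{i+1}$.
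\end{definition}

\begin{definition}[Nearly Convex Functions]\label{def:near}
A path has \emph{low energy} if $f$ rises by at most $c$ along each of its edges. We call $f$ \emph{$(\alpha,c,r)$-nearly convex} if every node has a low energy path to $\cC$ with at most $r$ edges.
\end{definition}

The printed definition asks instead that $f(z)\le f(x)+c$ for every node $z$ of the path, where $x$ is its first node. The two conditions agree for $r=1$. For $r\ge2$ neither implies the other. A path that meets the printed condition fails ours only if it first drops below $f(x)$ and then climbs by more than $c$ in a single step.

\begin{lemma}\label{lem:convex}
If $f$ is $m$-strongly convex and $\alpha=m/(m+1)$, then $\cC=\V$.
\end{lemma}
\begin{proof}
For $x\neq x^*$, the path from $x$ gives $h(x)=\sum_i\Delta_i\le\Delta_0\sum_{i\ge0}(1+m)^{-i}=\Delta_0/\alpha$.
\end{proof}

\section{Approximating the Global Minimizer}

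We first compare one round of the algorithm with greedy search, and then derive both error bounds from this comparison.

\subsection{One Round of Simulated Annealing}

The algorithm has an inverse temperature $\gamma>0$ and a sample size $s\ge1$. At a node $x$ it proposes a uniformly random $y\in\N_x$, and averages $s$ fresh observations at each of $x$ and $y$ to obtain $\widehat f_x$ and $\widehat f_y$. The next node $x'$ is $y$ with probability $\min(1,e^{\gamma(\widehat f_x-\widehat f_y)})$, and is $x$ otherwise. We write $x_0,x_1,\dots$ for the trajectory from an arbitrary node $x_0$. In statements about one round, $x$ is fixed. Put
\[
g=\min(h(x),h(y)),\qquad v=\frac{2\gamma^2R^2}{s},\qquad \kappa=\frac{e^{v/2}}{e\gamma}.
\]
Thus $g$ is the error that greedy search would reach with the same proposal. Always $g\le h(x')$ and $g\le h(x)$. Since each neighbor is proposed with probability $1/d$,
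\begin{equation}\label{eq:greedy}
\E g\le(1-\alpha/d)\,h(x)\qquad\text{for }x\in\cC.
\end{equation}

\begin{lemma}\label{lem:round}
Condition on the proposal $y$.
\begin{enumerate}
\item[(i)] The expectation of $h(x')-g$ is at most $\kappa$, and at most $\kappa/4$ if $h(y)<h(x)$.
\item[(ii)] If $h(y)\le h(x)+1/\gamma$, then $y$ is accepted with probability at least $(1-v/6)/e$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\gamma(\widehat f_x-\widehat f_y)=\gamma(h(x)-h(y))+\xi$. By independence, $\E\xi=0$, $\E\xi^2\le v$ and $\E e^{\pm\xi}\le e^{v/2}$.

(i) The difference $h(x')-g$ equals $u=|h(x)-h(y)|$ if the worse node is chosen, and is zero otherwise. If $h(y)\ge h(x)$, this has probability at most $\E e^{-\gamma u+\xi}$. If $h(y)<h(x)$, it has probability $\E\max(0,1-e^{\gamma u+\xi})\le\frac14\E e^{-\gamma u-\xi}$, because $1-a\le1/(4a)$ for $a>0$. Now use $ue^{-\gamma u}\le1/(e\gamma)$.

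(ii) The probability is at least $e^{-1}\E\min(e,e^\xi)$. The quadratic $1+\xi-\xi^2/6$ is at most $e^\xi$ and at most $5/2<e$, and its mean is at least $1-v/6$.
\end{proof}

To pass from one round to many, suppose that a function $W$ on $\V$ satisfies $\E W(x')\le(1-\delta)W(x)+\kappa$ at every node, where $0<\delta\le1$. Then, by induction,
\begin{equation}\label{eq:iterate}
\E W(x_t)\le(1-\delta)^tW(x_0)+\kappa/\delta.
\end{equation}

\subsection{Convex and Nearly Convex Problems}

\begin{theorem}\label{thm:main}
\textup{(a)} Let $f$ be $m$-strongly convex, $\alpha=m/(m+1)$ and $0<\eps\le1$. Then $\E h(x_t)\le\eps$ in each of the following two settings:
\begin{align}
\gamma&=\frac{d}{e\alpha\eps}, & s&\ge\frac{4d\gamma^2R^2}{\eps}, & t&\ge\frac{\log(3d\,h(x_0)/\eps^2)}{\log(d/(d-\alpha))};\label{eq:first}\\
\gamma&=\frac{d}{\alpha\eps}, & s&\ge2\gamma^2R^2, & t&\ge\frac{\log(3h(x_0)/\eps)}{\log(d/(d-\alpha))}.\label{eq:second}
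\end{align}

\noindent\textup{(b)} Let $f$ be $(\alpha,c,r)$-nearly convex with $c>0$ and $r\ge1$. Let $\gamma=1/c$, $s\ge2r\gamma^2R^2$ and $\beta=1-\alpha e^{-r}/d^{r+1}$. Then
\[
\E h(x_t)\le\frac{3}{\alpha\gamma}\,d^{r+1}e^r\qquad\text{for all }\ t\ge\frac{2\log(F\alpha\gamma)}{\log(1/\beta)}.
\]
\end{theorem}

\begin{proof}
(a) By Lemma~\ref{lem:convex}, inequality~\eqref{eq:greedy} holds at every node. If $h(x)>0$, then $x$ has a lower neighbor, so Lemma~\ref{lem:round}(i) gives $\E(h(x')-g)\le\kappa-3\kappa/(4d)$. As $h\le1$, it follows that at every node
\[
\E h(x')\le(1-\delta)h(x)+\kappa,\qquad \delta=\frac\alpha d+\frac{3\kappa}{4d}.
\]
Both settings have $\kappa\le1$, and hence $\delta\le1$. By~\eqref{eq:iterate}, $\E h(x_t)\le(1-\alpha/d)^th(x_0)+\kappa/\delta$. In setting~\eqref{eq:first} we have $v\le\eps/(2d)$, so
\[
\frac\delta\kappa=\frac{e^{-v/2}}{\eps}+\frac3{4d}\ge\frac1\eps+\frac1{2d},
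\qquad\text{and hence}\qquad \frac\kappa\delta\le\eps-\frac{\eps^2}{3d}.
\]
In setting~\eqref{eq:second} we have $v\le1$, so $\kappa/\delta\le e^{-1/2}\eps\le\eps-\eps/3$. In each case the choice of $t$ makes the total at most $\eps$.

\medskip
(b) Here $v\le1/r$. By Lemma~\ref{lem:round}(ii), each edge of a low energy path has transition probability at least $q=(1-\frac1{6r})/(ed)$. Let $\rho(x)\le r$ be the length of a shortest low energy path from $x$ to $\cC$, and define
\begin{equation}\label{eq:potential}
w(x)=\frac\alpha d\big(q^{\rho(x)}-q^r\big),\qquad W(x)=(1-w(x))\,h(x),\qquad \delta=\frac\alpha d\,q^r(1-q).
\end{equation}
Then $0\le w\le1/2$, so $W\le h\le2W$. Also $w(x)+\delta=\frac\alpha d(q^{\rho(x)}-q^{r+1})$. We claim that
\begin{equation}\label{eq:claim}
\E\big[(1-w(x'))\,g\big]\le(1-w(x)-\delta)\,h(x).
\end{equation}
For $x\in\cC$, this follows from~\eqref{eq:greedy}, since $w(x')\ge0$ and $w(x)+\delta\le\alpha/d$. For $x\notin\cC$, let $z$ be the next node on a shortest low energy path to $\cC$. Then $\rho(z)=\rho(x)-1$, so $\E w(x')\ge q\,w(z)=w(x)+\delta$, and~\eqref{eq:claim} follows from $g\le h(x)$.

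Since $W(x')\le(1-w(x'))g+(h(x')-g)$, inequality~\eqref{eq:claim} and Lemma~\ref{lem:round}(i) give
\[
\E W(x')\le(1-w(x)-\delta)h(x)+\kappa\le(1-\delta)W(x)+\kappa.
\]

It remains to insert the constants. From $(1-\frac1{6r})^r\ge\frac56$ and $1-q\ge\frac45$ we get $\frac23(1-\beta)\le\delta\le\frac12$. Therefore $(1-\delta)^2\le1-\frac32\delta\le\beta$. Moreover $\kappa\le e^{-1/2}/\gamma\le2/(3\gamma)$. By~\eqref{eq:iterate} and the choice of $t$,
\[
\E h(x_t)\le2\beta^{t/2}F+\frac{2}{\gamma(1-\beta)}\le\frac{2+2d^{r+1}e^r}{\alpha\gamma}\le\frac{3}{\alpha\gamma}\,d^{r+1}e^r.\qedhere
\]
\end{proof}

Setting~\eqref{eq:first} has the temperature of \citet{N19}. Setting~\eqref{eq:second} shows that multiplying $\gamma$ by $e$ improves the dependence on $d$ and $\eps$. The proof of (a) uses only $\cC=\V$, so it also applies to nearly convex functions with $r=0$.

\section{Counterexamples to the Printed Statement}\label{sec:counter}

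With $s=2r\gamma^2R^2$, Theorem~2 of \citet{N19} makes the following two claims. In the first we have fixed a sign inside the logarithm.
\begin{enumerate}
\item[(A)] If $f$ is $m$-strongly convex and $\gamma=d/(e\alpha\eps)$, then $\E h(x_{t+1})\le\eps$ for
$t\ge\log(\alpha h(x_0)/(\eps d))/\log(d/(d-\alpha))$.
\item[(B)] If $f$ is $(\alpha,c,r)$-nearly convex in the printed sense and $\gamma=1/c$, then $\E h(x_{t+r+1})\le3d^{r+1}e^r/(\alpha\gamma)$ for $t\ge r\log(F\alpha\gamma)/\log(1/\beta)$.
\end{enumerate}
Under Definition~\ref{def:near}, Theorem~\ref{thm:main}(b) implies the conclusion of (B) for every $r\ge2$. The examples below explain our three changes and play no part in the proof. They use exact observations, which satisfy the noise assumption for every $R$ and make $s$ irrelevant. They do not rely on adding the minimizers to $\cC$.

\subsection{Convex Problems: The Number of Rounds}

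On the complete graph with $d+1$ nodes, let $f(x^*)=0$ and $f=1$ elsewhere. Paths with one edge show that $f$ is $m$-strongly convex for every $m$. From $x_0\ne x^*$, the error stays at $1$ until $x^*$ is proposed, so $\E h(x_t)\ge(1-1/d)^t$. For $\eps=\alpha/d$, claim (A) allows $t=0$. But $\E h(x_1)\ge1-1/d>\eps$.

The same example shows that $\log(1/\eps)/\log(d/(d-1))$ rounds can be necessary at any temperature. As $\alpha\to1$, this matches~\eqref{eq:second} up to the constant inside the logarithm.

\subsection{Nearly Convex Problems: The Definition of Low Energy}

Fix $r\ge2$ and let $N$ be a large multiple of $4$. Consider the torus $\mathbb Z_N\times\mathbb Z_4$, so that $d=4$, and let $|i|$ be the distance from $i$ to $0$ in $\mathbb Z_N$. For $i\ne0$ put
\[
f(i,0)=\frac{|i|}{N},\qquad f(i,\pm1)=\frac{|i|+1}{N},
\]
and put $f=0$ at all other nodes. Take $\alpha=1/2$ and $c=N^{-2}$.

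Every node has a neighbor of value $0$, and so lies in $\cC$, except for the nodes $(i,0)$ with $|i|\ge2$. From such a node, the path $(i,0)\to(i',0)\to(i',1)$ with $|i'|=|i|-1$ reaches $\cC$ without exceeding its initial value. So $f$ is $(\alpha,c,r)$-nearly convex in the printed sense, and (B) promises error $O(N^{-2})$ after $O(\log N)$ rounds.

However, for $i\neq0$ a move from $(i,0)$ to $(i,\pm1)$ is accepted with probability $e^{-N}$. Start at $(N/2,0)$. With probability at least $1-Ne^{-N}$, no such move occurs in the first $N/4$ rounds. Hence
\[
\E h(x_t)\ge(1-Ne^{-N})/4\qquad\text{for all }t\le N/4,
\]
which contradicts (B). Thus either the printed definition or the logarithmic number of rounds must be given up.

Ties are not the cause. The same argument works with a unique minimizer if each zero value is replaced by $c\,2^{-N}(2^k-1)$, where $k$ is the distance of the node from $(0,2)$.

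\subsection{Nearly Convex Problems: The Case $r=1$}

Give a cycle of seven nodes the consecutive values
\[
0,\ c,\ 1,\ 1-c,\ 1-c,\ 1,\ c,
\]
where $0<c\le0.02$, and take $\alpha=1-c$. The nodes of value $c$ or $1$ lie in $\cC$, and every other node has a neighbor in $\cC$ that is higher by $c$. So $f$ is $(\alpha,c,1)$-nearly convex under both definitions, and $\beta=1-(1-c)/(4e)<0.91$.

Let $\phi$ equal $1$ at the nodes of value $1-c$, $0.54$ at the nodes of value $1$, and $0$ elsewhere. At these two kinds of nodes, $\E\phi(x')$ equals $1-0.46/(2e)$ and $1/2$, respectively. Hence $\E\phi(x')\ge0.915\,\phi(x)$ at every node. Since $h\ge(1-c)\phi$, a start at value $1-c$ gives
\[
\E h(x_{t+2})\ge(1-c)\,0.915^{\,t+2}.
\]
Now take $t$ large and $c=0.91^t$. Then $t$ meets the threshold in (B), which promises error at most $12e\cdot0.91^t/(1-c)$. This is a contradiction.

\section{Conclusions and Future Work}

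The corrected theorem of \citet{N19} follows from one round of the algorithm: simulated annealing loses at most $\kappa$ against greedy search, and a discounted error contracts up to this loss. We have not determined the best constant in place of $2$ when $r=1$, nor the smallest sample size and number of rounds at the temperature in~\eqref{eq:first}. It would also be useful to know what can be guaranteed under the printed definition of near convexity when $r\ge2$.

\end{document}
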